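# On the integrality of the dimension of pullback attractors in recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network with the echo state property, driven by all input sequences with values in a compact set $U$, fills out a compact subset of its state space called the pullback attractor. Fadera showed that this set has the dimension of the state space under a contraction condition and a full-rank condition. We ask which dimensions can occur without these conditions. We prove that if $U$ is the closure of a connected open set and the network is $C^\infty$, then the topological, Hausdorff and packing dimensions of the attractor all equal one integer, the largest rank of the derivative of the state with respect to past inputs. No invertibility, genericity or rate of forgetting is assumed. For analytic networks the box-counting dimension equals the same integer. If such a network is also contracting, periodic inputs whose period is the number of neurons already attain it, which gives a converse to Fadera's theorem. The regularity assumptions are needed: every real number greater than one is the box-counting dimension for some $C^\infty$ network and, for each finite $k$, the Hausdorff dimension for some $C^k$ network.

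## 1 Introduction

In reservoir computing, a fixed recurrent neural network (RNN)

$$\mathbf x[n+1]=g(\mathbf u[n+1],\mathbf x[n]),\qquad \mathbf u[n]\in U\subset\mathbb R^{p},\quad \mathbf x[n]\in X\subset \mathbb R^{N},\tag{1}$$

turns the history of its input into a state, and only a readout of that state is trained [10]. The states that remain available after a long washout form the pullback attractor [6, 14]. We write $\mathcal H$ for the union of its fibres over all input sequences in $U^{\mathbb Z}$. If $U$ is finite and $g$ is contracting, then (1) is an iterated function system and $\mathcal H$ is often a fractal, as studied by Tiňo and Hammer [16].

Fadera [6] considered input sets with non-empty interior. Let $F_m(w,x)$ be the state reached from $x$ under a word $w\in U^m$. By [6, Theorem 3.7], the states produced by $m$-periodic inputs contain an open set if the following two conditions hold.

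- **G1.** $\|D_2g(u,x)\|<1$ on $U\times X$.
- **G2.** There are $w\in U^m$ and $z\in X$ such that $z=F_m(w,z)$ and $D_1F_m(w,z)$ has rank $N$.

Condition G2 fails for many structured networks, such as those with low-rank weights or duplicated neurons. This raises the question that we study: *when the inputs range over a continuum but $\mathcal H$ has no interior, can its dimension be fractional?*

Control theory describes the states that are reachable in finite time. A rank criterion for these to contain an open set, and the geometry of orbits of invertible systems, can be found in Jakubczyk and Sontag [11]. Analytic systems are treated in [2, 15] and RNNs in [1]. However, $\mathcal H$ is the *closure* of a reachable set, and it is in taking the closure that fractals arise. For the system generating the middle-third Cantor set, every reachable set is countable.

One can also view $\mathcal H$ as the image of a map of infinitely many variables, but a rank bound on such a map does not control its image. Bates [3] constructed smooth maps of rank at most one from infinite-dimensional Banach spaces onto the plane. Lerario, Rizzi and Tiberio [13] treat maps that are approximated at rate $q^{-n}$ by polynomials of bounded degree in $n$ variables. Their bound for the dimension of the critical values of rank $\nu$ is $\nu+\ln\beta_0/\ln q$, with a constant $\beta_0>1$. The closest result in spirit that we know is due to Hochman [8]: the attractor of a compact, positive-dimensional family of contracting similarities of the line is a point or has dimension one. His families need not be connected. For connected families the question is trivial on the line and only begins in dimension two.

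We assume only that $U$ is the closure of a connected open set and that (1) has the echo state property. Let $r$ be the largest rank of $D_1F_n(w,x)$ over all $n$, all $w\in U^n$ and all $x\in\mathcal H$. The answer to the question depends on the regularity of $g$.

| Regularity of $g$ | Hausdorff dimension of $\mathcal H$ | Box-counting dimension of $\mathcal H$ |
|---|---|---|
| $C^k$, $k$ finite | any real number $>1$ can occur | any real number $>1$ can occur |
| $C^\infty$ | always $r$ | any real number $>1$ can occur |
| real analytic | always $r$ | always $r$ |

Our main result is the $C^\infty$ case. It shows that the Hausdorff dimension of $\mathcal H$ never exceeds its topological dimension. In particular, this holds for the attractor of any smooth family of contractions parametrised by $U$, invertible or not.

Section 2 sets up the problem. In Section 3 we prove the main result (Theorem 3.3), treat the box-counting dimension (Theorem 3.6), and show that for contracting analytic networks inputs of period $r$ already attain the dimension (Theorem 3.8). It follows that for these networks G2 with $m=N$ is necessary as well as sufficient for $\mathcal H$ to contain an open set. Section 4 constructs the examples in the table, and Section 5 lists open questions.

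## 2 Background

### 2.1 Notation

The numbers $p$ and $N$ are called $N_{\rm in}$ and $N_r$ in [6]. Norms are Euclidean unless stated otherwise. For a map of two arguments, $D_1$ and $D_2$ are its partial derivatives. We make three standing assumptions.

- **A1.** $U\subset\mathbb R^p$ is compact, and $\operatorname{int}U$ is non-empty, connected and dense in $U$.
- **A2.** $X\subset \mathbb R^N$ is compact and non-empty, $g(U\times X)\subset X$, and $g$ is $C^1$ on a neighbourhood of $U\times X$.
- **A3.** The *echo state property* (ESP) holds: for each $\mathbf u\in U^{\mathbb Z}$, equation (1) has exactly one solution $\mathbf x\in X^{\mathbb Z}$.

Further regularity of $g$ also refers to a neighbourhood of $U\times X$. When analyticity is not in use, we multiply $g$ by a cut-off function and regard it as defined on $\mathbb R^p\times\mathbb R^N$. Each power $U^n$ again satisfies A1.

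### 2.2 Input histories and the pullback attractor

We list inputs from the most recent to the oldest. For a *word* $w\in U^n$, put

$$F_n(w,x)=g(w_1,g(w_2,\dots,g(w_n,x)\dots)).$$

The empty word acts as the identity. Juxtaposition denotes concatenation, so $F_{n+k}(wb,x)=F_n(w,F_k(b,x))$. A *history* is an element $v=(v_1,v_2,\dots)$ of $U^{\mathbb N}$. We write $v|_k=(v_1,\dots,v_k)$ and $\sigma v=(v_2,v_3,\dots)$.

As in [6], the pullback attractor $\mathcal H$ is the set of values $\mathbf x[0]$ of the solutions in A3, as $\mathbf u$ ranges over $U^{\mathbb Z}$. Let $\mathcal H_m\subset\mathcal H$ be the subset obtained from $m$-periodic inputs. The next lemma is standard and goes back to Jaeger [10].

**Lemma 2.1.** *The numbers $\delta_n=\sup_{w\in U^n}\operatorname{diam}F_n(w,X)$ tend to $0$. There is a continuous surjection $H:U^{\mathbb N}\to\mathcal H$ with $H(wv)=F_n(w,H(v))$ for $w\in U^n$. For every $z\in\mathcal H$, the set $F_n(U^n,z)$ is contained in $\mathcal H$, and every point of $\mathcal H$ is within $\delta_n$ of it.*

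*Proof.* The sequence $\delta_n$ is non-increasing. Suppose that $\delta_n>\varepsilon>0$ for all $n$. For each $n$ we then have two solutions on the times $-n,\dots,0$ that share their input and end at least $\varepsilon$ apart. A diagonal subsequence gives two such solutions on all non-positive times. Extending them forwards contradicts A3.

Let $H(v)$ be the unique point of $\bigcap_nF_n(v|_n,X)$. Continuity and the concatenation rule follow directly. A solution with input history $v$ has $\mathbf x[0]$ in this intersection, so $H(U^{\mathbb N})=\mathcal H$. Finally, $H(v)$ and $F_n(v|_n,z)$ both belong to $F_n(v|_n,X)$. ∎

### 2.3 The input rank and local coordinates

**Definition 2.1.** The *input rank* of (1) is

$$r=\max\{\operatorname{rank}D_1F_n(w,x):\ n\ge1,\ w\in U^n,\ x\in\mathcal H\}.$$

By A1 and lower semicontinuity of the rank, the maximum is attained with $w\in\operatorname{int}U^n$.

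**Lemma 2.2.** *Let $w^0\in\operatorname{int}U^n$, $x^0\in X$ and $j=\operatorname{rank}D_1F_n(w^0,x^0)$. There are open balls $B_s\subset\mathbb R^j$, $B_t\subset\mathbb R^{np-j}$, $O\subset\mathbb R^N$, with centres $s^0,t^0,x^0$, and maps $\omega,G$ on $B_s\times B_t\times O$, as regular as $g$, with the following properties.*

1. *The map $(s,t,x)\mapsto(\omega(s,t,x),x)$ is a diffeomorphism onto an open subset of $\operatorname{int}U^n\times\mathbb R^N$, and $\omega(s^0,t^0,x^0)=w^0$.*
2. *After a permutation of the target coordinates, $F_n(\omega(s,t,x),x)=(s,G(s,t,x))$.*

*Proof.* Choose an invertible $j\times j$ submatrix of $D_1F_n(w^0,x^0)$. Let $s$ consist of the components of $F_n$ indexed by its rows, and let $t$ consist of the coordinates of $w$ not indexed by its columns. Apply the inverse function theorem to $(w,x)\mapsto(s,t,x)$. ∎

We also use these coordinates for longer words. For $q\ge0$, and wherever $F_q(e,z)\in O$, put

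$$\Lambda_q(s,t,e,z)=\big(\omega(s,t,F_q(e,z))\,e,\ z\big),\qquad G_q(s,t,e,z)=G(s,t,F_q(e,z)).$$

The first component of $\Lambda_q$ is a concatenated word of length $n+q$. The map $\Lambda_q$ is a local diffeomorphism that leaves $z$ unchanged, and

$$F_{n+q}\circ\Lambda_q=(s,G_q).\tag{2}$$

For every subspace $V\subset\mathbb R^N$, the derivative of $\Lambda_q$ maps $\mathbb R^{(n+q)p}\times V$ onto itself. Hence, at corresponding points,

$$\dim\big(\operatorname{im}D_1F_{n+q}+D_2F_{n+q}V\big)=j+\dim\big(\operatorname{im}\partial_{(t,e)}G_q+\partial_zG_q\,V\big).\tag{3}$$

Taking $V=\{0\}$ gives

$$\operatorname{rank}D_1F_{n+q}=j+\operatorname{rank}\partial_{(t,e)}G_q.\tag{4}$$

## 3 Dimension of the pullback attractor

Let $\mathcal N(Z,\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover a bounded set $Z\subset\mathbb R^N$. Its upper box-counting dimension is

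$$\dim_BZ=\limsup_{\varepsilon\to0}\frac{\log\mathcal N(Z,\varepsilon)}{\log(1/\varepsilon)}.$$

The topological, Hausdorff and packing dimensions satisfy

$$\dim_TZ\le\dim_HZ\le\dim_PZ\le\dim_BZ.$$

The packing dimension of a countable union is the supremum of the packing dimensions of its members. See [7, 9] for these facts.

### 3.1 Lower bound

The following lemma extends the open-set conclusion of [6] to every rank and does not use G1.

**Lemma 3.1.** *The set $\mathcal H$ contains an embedded $r$-dimensional $C^1$ disc. For all sufficiently large $m$, the projection of $\mathcal H_m$ onto some $r$ coordinates contains an open set.*

*Proof.* Apply Lemma 2.2 with $j=r$ at a point $(w^0,x^0)$ with $x^0=H(v)$. Put $w(s)=\omega(s,t^0,x^0)$. The points $H(w(s)v)=(s,G(s,t^0,x^0))$ form the required disc.

Let $B\subset B_s$ be a closed ball of radius $\rho$ about $s^0$. For $m>n$, let $f_m(s)$ consist of the first $r$ coordinates of $H$ at the history that repeats the word $w(s)\,v|_{m-n}$. Then $f_m$ is continuous and $\|f_m(s)-s\|\le\delta_m$.

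If $\delta_m\le\rho/2$ and $\|y-s^0\|\le\rho/2$, then $s\mapsto y+s-f_m(s)$ maps $B$ into itself. By Brouwer's fixed-point theorem, $y\in f_m(B)$. ∎

### 3.2 Upper bound for smooth networks

We use Yomdin's form of Sard's theorem.

**Theorem 3.2** (Yomdin [18]; see also [19])**.** *Let $f$ be a $C^k$ map from a neighbourhood of a closed ball $B\subset\mathbb R^d$ to $\mathbb R^N$, and let $0\le\nu<d$ be an integer. Then*

$$\dim_Bf(\{y\in B:\operatorname{rank}Df(y)\le\nu\})\le\nu+\frac{d-\nu}{k}.$$

Covering a manifold by countably many balls and letting $k\to\infty$, we obtain

$$\dim_Pf(\{y\in M:\operatorname{rank}Df(y)\le\nu\})\le\nu\tag{5}$$

for every $C^\infty$ map $f$ on a $C^\infty$ submanifold $M$ of a Euclidean space. When $\dim M\le\nu$, (5) holds trivially.

**Theorem 3.3.** *If $g$ is $C^\infty$, then*

$$\dim_T\mathcal H=\dim_H\mathcal H=\dim_P\mathcal H=r,$$

*and $\dim_H\mathcal H_m=r$ for all sufficiently large $m$. In particular, either $\mathcal H$ contains an open set or $\dim_P\mathcal H\le N-1$.*

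We cannot simply apply (5) to $F_n$, because the state $n$ steps ago may contribute directions that the last $n$ inputs do not. We therefore confine the past states to the zero sets of countably many smooth functions, chosen so that at most $r$ directions survive. The construction is modelled on the Zariski tangent space. Measuring dimension relative to a fixed countable family of functions is a device from model theory; compare [17].

Let $\mathcal R$ be the countable family of $C^\infty$ functions on $\mathbb R^N$ consisting of:

- all functions $\Delta(w,\cdot)$, where $\Delta$ is a minor of some $D_1F_n$ and $w\in\mathbb Q^{np}$;
- a countable dense subset of the $C^\infty$ functions that vanish on $\mathcal H$, for the topology of $C^1$ convergence on compact sets.

The second family exists because this topology is separable and metrisable. For $x\in\mathcal H$, define

$$T(x)=\{\zeta\in\mathbb R^N:\ D\varphi(x)\zeta=0\text{ for all }\varphi\in\mathcal R\text{ with }\varphi(x)=0\}.$$

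**Lemma 3.4.** *Let $x\in\mathcal H$.*

1. *If a map $\psi$ is $C^\infty$ near $\mathcal H$ and constant on $\mathcal H$, then $D\psi(x)$ vanishes on $T(x)$.*
2. *Let $\Delta$ be a minor of $D_1F_n$ such that $\Delta(\cdot,x)=0$ on a relatively open set $\Omega\subset U^n$. Then $D\Delta(w,x)$ vanishes on $\mathbb R^{np}\times T(x)$ for every $w\in\Omega$.*

*Proof.* For part 1, subtract the constant and multiply by a cut-off function equal to one near $\mathcal H$. Each component is then a $C^1$ limit of members of $\mathcal R$ that vanish at $x$.

Part 2 holds for rational $w\in\Omega\cap\operatorname{int}U^n$, since there $D_1\Delta(w,x)=0$ and $\Delta(w,\cdot)$ is a member of $\mathcal R$ vanishing at $x$. Such $w$ are dense in $\Omega$. ∎

Fix a history $v$. Put $x_k=H(\sigma^kv)$ and $y_n=(v|_n,x_n)$. For $0\le k\le n$, the map

$$\xi_{n,k}(w,z)=F_{n-k}((w_{k+1},\dots,w_n),z)$$

gives the state $k$ steps ago, and $\xi_{n,k}(y_n)=x_k$. Define

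$$K_n(v)=\{\eta\in\mathbb R^{np}\times\mathbb R^N:\ D\xi_{n,k}(y_n)\eta\in T(x_k)\text{ for }0\le k\le n\},$$

$$V_n(v)=DF_n(y_n)K_n(v).$$

Thus $V_n(v)$ consists of the endpoints of solutions of the linearised equation that stay in the spaces $T(x_k)$ during the last $n$ steps. By the chain rule,

$$V_0(v)=T(x_0),\qquad V_{n+1}(v)=T(x_0)\cap\big(\operatorname{im}D_1g(v_1,x_1)+D_2g(v_1,x_1)V_n(\sigma v)\big).$$

Induction on $n$ gives $V_{n+1}(v)\subset V_n(v)$ for all $v$. So $V_n(v)$ equals a fixed subspace $V(v)$ for all large $n$, where the threshold may depend on $v$. Taking $n$ large in the recursion and iterating $k$ times gives

$$V(v)\subset T(H(v)),\qquad V(v)\subset\operatorname{im}D_1F_k(y_k)+D_2F_k(y_k)V(\sigma^kv).\tag{6}$$

The next lemma is the main step, and it is where connectedness of $U$ enters.

**Lemma 3.5.** *For every history $v$, we have $\dim V(v)\le r$.*

*Proof.* For a word $w\in U^n$, $n\ge0$, and a history $v$, put

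$$E(w,v)=\operatorname{im}D_1F_n(w,H(v))+D_2F_n(w,H(v))V(v).$$

Call the pair $(w,v)$ *wide* if $\dim E(w,v)>r$. For the empty word $E(w,v)=V(v)$, so it suffices to show that no pair is wide. Lower semicontinuity of the rank and (6) give two properties.

- **W1.** For fixed $n$ and $v$, the set of $w$ for which $(w,v)$ is wide is relatively open in $U^n$.
- **W2.** If $(w,v)$ is wide, then so is $(w\,v|_k,\ \sigma^kv)$ for every $k$.

Suppose that wide pairs exist. Let $j$ be the largest rank of $D_1F_n(w,H(v))$ over wide pairs of all lengths. Then $j\le r$. Choose a wide pair $(w^0,v^0)$ attaining $j$. By W2, W1 and the maximality of $j$, we may take $n\ge1$ and $w^0\in\operatorname{int}U^n$.

*Step 1: a map defined near all of $\mathcal H$.* Apply Lemma 2.2 at $(w^0,H(v^0))$. By Lemma 2.1 we can choose $k$ so that the word $b=v^0|_k$ satisfies $F_k(b,X)\subset O$. Put

$$v=\sigma^kv^0,\qquad \psi(x)=G(s^0,t^0,F_k(b,x)).$$

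The map $\psi$ is $C^\infty$ near $X$. We will show that it is constant on $\mathcal H$ although $D\psi(H(v))$ does not vanish on $V(v)$.

Fix $l\ge0$, and put $q=k+l$, $z=H(\sigma^lv)$ and $V=V(\sigma^lv)$. Define

$$\Psi(a,x)=\psi(F_l(a,x))=G_q(s^0,t^0,ba,x),\qquad L(a)=D_2\Psi(a,z)|_V.$$

For $a\in U^l$, define the word $\hat w(a)\in U^{n+q}$ by $\Lambda_q(s^0,t^0,ba,z)=(\hat w(a),z)$, and let

$$A=\{a\in U^l:\ (\hat w(a),\sigma^lv)\text{ is wide}\}.$$

By W1, $A$ is relatively open. Since $\hat w(v|_l)=w^0\,v^0|_q$, property W2 gives $v|_l\in A$.

*Step 2: the derivatives of $\Psi$ on $A$.* We claim that

$$a\in A\iff\operatorname{rank}L(a)>r-j,\tag{7}$$

$$a\in A\implies D_1\Psi(a,z)=0\ \text{ and }\ DL(a)=0.\tag{8}$$

If $\operatorname{rank}L(a)>r-j$, then $a\in A$ by (3).

Conversely, let $a\in A$. By W1 and the maximality of $j$, the matrix $D_1F_{n+q}(\cdot,z)$ has rank at most $j$ on a neighbourhood of $\hat w(a)$ in $U^{n+q}$. By (4), $\partial_{(t,e)}G_q$ vanishes at $(s^0,t^0,ba,z)$. In particular $D_1\Psi(a,z)=0$, and (3) now gives $\operatorname{rank}L(a)>r-j$.

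It remains to prove $DL(a)=0$. Every minor $\Delta$ of order $j+1$ of $D_1F_{n+q}$ satisfies $\Delta(\cdot,z)=0$ on the neighbourhood just mentioned. Since $V\subset T(z)$, Lemma 3.4(2) gives

$$\Delta(\hat w(a),z)=0,\qquad D\Delta(\hat w(a),z)=0\ \text{ on }\ \mathbb R^{(n+q)p}\times V.\tag{9}$$

Up to sign, each entry of $\partial_eG_q$ is a minor of order $j+1$ of the Jacobian of $(s,G_q)$ with respect to $(s,t,e)$. It is obtained by bordering the identity block $\partial s/\partial s$ with one row and one column. By (2) and the Cauchy–Binet formula, each such entry is therefore, identically in $(s,t,e,z)$, a finite sum

$$\sum_\Delta c_\Delta\cdot(\Delta\circ\Lambda_q)$$

with smooth coefficients $c_\Delta$.

Differentiate this sum at $(s^0,t^0,ba,z)$ with respect to the last variable, in a direction $\zeta\in V$. The derivative of $\Lambda_q$ sends this direction into $\mathbb R^{(n+q)p}\times\{\zeta\}$, so the result is zero by (9). Since mixed partial derivatives commute, $DL(a)=0$. This proves (7) and (8).

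*Step 3: connectedness.* Choose $a^0\in A\cap\operatorname{int}U^l$, and consider

$$\{a\in\operatorname{int}U^l:\ L(a)=L(a^0)\}.$$

This set is closed in $\operatorname{int}U^l$. It lies in $A$ by (7). It is open because $A$ is relatively open and $DL=0$ on $A$. By A1, it is all of $\operatorname{int}U^l$.

Hence $\operatorname{int}U^l\subset A$, and (8) shows that $\Psi(\cdot,z)$ is constant on $U^l$. Evaluating at $a=v|_l$, we find that $\psi$ equals $\psi(H(v))$ on $F_l(U^l,z)$. Every point of $\mathcal H$ is within $\delta_l$ of this set, and neither $\psi$ nor $v$ depends on $l$. Letting $l\to\infty$ shows that $\psi$ is constant on $\mathcal H$.

By Lemma 3.4(1) and (6), $D\psi(H(v))$ vanishes on $V(v)$. But for $l=0$ the empty word belongs to $A$, so (7) says that the restriction of $D\psi(H(v))$ to $V(v)$ has rank greater than $r-j\ge0$. This is a contradiction. ∎

***Proof of Theorem 3.3.*** For each $n$, consider the countably many functions $\varphi\circ\xi_{n,k}$ on $\mathbb R^{np}\times\mathbb R^N$, with $\varphi\in\mathcal R$ and $0\le k\le n$. For a finite, possibly empty, set $I$ of these functions, let $M_{n,I}$ be the set where they all vanish and their differentials are linearly independent. Each $M_{n,I}$ is a $C^\infty$ submanifold, and there are countably many of them.

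Given a history $v$, choose $n$ with $V_n(v)=V(v)$. The space $K_n(v)$ is the common kernel of the differentials at $y_n$ of those functions $\varphi\circ\xi_{n,k}$ that vanish at $y_n$. Choose among these a set $I$ whose differentials at $y_n$ form a basis of the span of all of them.

Then $y_n\in M_{n,I}$, and the tangent space there is $K_n(v)$. The restriction of $F_n$ to $M_{n,I}$ takes the value $H(v)$ at $y_n$. Its rank at that point is $\dim V(v)$, which is at most $r$ by Lemma 3.5. Thus

$$\mathcal H\subset\bigcup_{n,I}F_n\big(\{y\in M_{n,I}:\operatorname{rank}D(F_n|_{M_{n,I}})(y)\le r\}\big).$$

By (5), $\dim_P\mathcal H\le r$. Lemma 3.1 gives $\dim_T\mathcal H\ge r$, gives $\dim_H\mathcal H_m\ge r$ for large $m$, and provides an open set when $r=N$. ∎

### 3.3 Box-counting dimension for analytic and for invertible networks

The countable cover above gives no information on $\dim_B\mathcal H$. For analytic networks we can replace it by a finite one. We use the following facts about bounded subanalytic subsets of Euclidean spaces [4, 5].

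- **S1.** They include the bounded semialgebraic sets, and the graph over such a set of any map that is analytic near its closure. The class is closed under finite unions, intersections, differences, products and projections.
- **S2.** Each is a finite union of connected analytic submanifolds. Its dimension, the largest dimension of these, equals its Hausdorff dimension. Its closure is subanalytic of the same dimension.
- **S3.** A compact subanalytic set of dimension $d$ is the image of a compact $d$-dimensional analytic manifold under an analytic map [4, Theorem 0.1].

**Theorem 3.6.**

1. *If $g$ is real analytic, then $\mathcal H$ is contained in a compact subanalytic set of dimension $r$.*
2. *If $D_2g$ is invertible on $U\times\mathcal H$, then $\mathcal H$ is contained in an embedded $r$-dimensional $C^1$ submanifold.*

*In both cases there are $c,C>0$ such that*

$$c\,\varepsilon^{-r}\le\mathcal N(\mathcal H,\varepsilon)\le C\varepsilon^{-r}\qquad(0<\varepsilon<1).$$

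*Hence $\dim_B\mathcal H=r$, and $\mathcal H$ has positive and finite $r$-dimensional Hausdorff measure.*

Part 2 needs only $C^1$ regularity and is a relative of the orbit theorem for invertible systems [11]. Both parts rest on the fact that some open set of words sends the whole attractor into a single $r$-dimensional graph.

**Lemma 3.7.** *There are $q\ge1$, an open ball $\Omega\subset\operatorname{int}U^q$, a closed ball $B\subset\mathbb R^r$ and a map $\gamma$ defined near $B$, as regular as $g$, such that, after a permutation of coordinates,*

$$F_q(\Omega\times\mathcal H)\subset\Gamma:=\{(s,\gamma(s)):s\in B\}.$$

*Proof.* Apply Lemma 2.2 with $j=r$ at a point $(w^0,x^0)$ with $x^0\in\mathcal H$. Choose open balls $\Omega_1\ni w^0$ and $O_1\ni x^0$ such that the closure of $\Omega_1\times O_1$ lies in the image of the diffeomorphism of that lemma. On this set the coordinate $s$ stays in a closed ball $B\subset B_s$.

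By Lemma 2.1, A1 and the compactness of $X$, there are $k$ and an open ball $\Omega_2\subset\operatorname{int}U^k$ with $F_k(\Omega_2\times X)\subset O_1$. Fix $b^0\in\Omega_2$ and $u\in U$, and put

$$z^*=H(u,u,\dots),\qquad\gamma(s)=G(s,t^0,F_k(b^0,z^*)).$$

For fixed $s$ and $l$, equation (4) and the definition of $r$ show that

$$(t,b,a)\mapsto G_{k+l}(s,t,ba,z^*)$$

has zero derivative on the connected open set $B_t\times\Omega_2\times\operatorname{int}U^l$. It is therefore constant on $B_t\times\Omega_2\times U^l$. Since $g(u,z^*)=z^*$, evaluation at $(t^0,b^0,(u,\dots,u))$ shows that the constant is $\gamma(s)$.

Letting $l\to\infty$ and using Lemma 2.1, we obtain

$$G(s,t,F_k(b,x))=\gamma(s)\qquad\text{for all }(s,t,b,x)\in B_s\times B_t\times\Omega_2\times\mathcal H.$$

Take $q=n+k$ and any open ball $\Omega\subset\Omega_1\times\Omega_2$. ∎

***Proof of Theorem 3.6.*** For part 1, cover $U^q$ and $\mathcal H$ by finitely many small open balls centred in these sets, with unions $U'$ and $X'$. Take the balls so small that $F_q$ is analytic near the closure of $U'\times X'$. The set $U'$ is connected. By S1,

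$$Z=\{x\in X':\ F_q(w,x)\in\Gamma\text{ for all }w\in\Omega\}$$

is subanalytic, and by Lemma 3.7 it contains $\mathcal H$.

Write $Z$ as a finite union of connected analytic submanifolds $Z_i$. The restriction of $F_q$ to the connected analytic manifold $U'\times Z_i$ maps the open subset $\Omega\times Z_i$ into $\Gamma$. Its rank is thus at most $r$ on that subset, and hence everywhere by the identity theorem.

By (5) and S2, the subanalytic set $F_q(U'\times Z)$ and its closure have dimension at most $r$. They contain $F_q(U^q\times\mathcal H)=\mathcal H$, so by Lemma 3.1 the dimension is exactly $r$.

For part 2, fix $w\in\Omega$. The map $F_q(w,\cdot)$ is a local diffeomorphism on a neighbourhood of $\mathcal H$. Within that neighbourhood, the preimage of the graph of $\gamma$ over $B_s$ is the required submanifold.

Using S3 in the first case and compactness in the second, we see that $\mathcal H$ is covered by finitely many Lipschitz images of an $r$-dimensional ball. This gives the upper bounds on the covering number and the measure. The disc of Lemma 3.1 gives the lower bounds. ∎

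### 3.4 Periodic input sequences

The definition of $r$ involves words of every length. Under G1, it can be read off from a single period.

Put $h(w)=H(www\cdots)$ for $w\in U^m$. Then $\mathcal H_m=h(U^m)$ and $h(w)=F_m(w,h(w))$. Let

$$r_m=\max_{w\in U^m}\operatorname{rank}D_1F_m(w,h(w)).$$

By A3, condition G2 says exactly that $r_m=N$.

**Theorem 3.8.** *Suppose that $g$ is real analytic and satisfies G1. Then, for every $m\ge1$,*

$$\min(m,r)\le r_m\le\dim_T\mathcal H_m\le\dim_B\mathcal H_m\le\min(mp,r).$$

*In particular, $\dim_B\mathcal H_m=\dim_B\mathcal H=r_m$ whenever $m\ge r$. For scalar inputs, $\dim_B\mathcal H_m=\min(m,r)$ for every $m$.*

The proof adapts the classical argument that controllability ranks increase strictly until they stabilise; see for example [15, Theorem 8]. The additional difficulty is that on a periodic solution the initial state depends on the input word.

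*Proof.* By G1, the implicit function theorem and the continuity of $H$, the map $h$ agrees near each point of $U^m$ with an analytic map, and

$$Dh=(I-D_2F_m)^{-1}D_1F_m.$$

So $r_m$ is the largest rank of $Dh$, and it is attained in $\operatorname{int}U^m$. Hence $\mathcal H_m$ contains an $r_m$-dimensional disc, and $\dim_B\mathcal H_m\le mp$. Theorem 3.6 gives $\dim_B\mathcal H_m\le r$. It remains to prove that $r_m\ge\min(m,r)$.

Let $\tau w=(w_2,\dots,w_m,w_1)$. Then

$$h(w)=g(w_1,h(\tau w)).\tag{10}$$

Write $\partial_ih$ for the derivative in the $i$th letter. For $2\le i\le m$, equation (10) gives

$$\partial_ih(w)=D_2g(w_1,h(\tau w))\,(\partial_{i-1}h)(\tau w).\tag{11}$$

Let $J_k(w)=\sum_{i\le k}\operatorname{im}\partial_ih(w)$, and let $d_k$ be its largest dimension, so that $d_0=0$ and $d_m=r_m$. By analyticity and A1, each of these maxima is attained on a dense open set. We can therefore fix $w\in\operatorname{int}U^m$ with $\dim J_k(\tau^iw)=d_k$ for all $i$ and $k$.

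Suppose that $d_k=d_{k-1}$ for some $1\le k<m$. Then $\operatorname{im}(\partial_kh)(\tau w)\subset J_{k-1}(\tau w)$. By (11), $\operatorname{im}\partial_{k+1}h(w)\subset J_k(w)$, so $d_{k+1}=d_k$. Consequently, either $d_m\ge m$ or $d_m=d_{m-1}$. In the first case we are done. In the second we show that $r\le d_m$.

By the constant rank theorem, $h$ maps a neighbourhood of $\tau^iw$ onto a $d_m$-dimensional submanifold $M_i$ through $x_i=h(\tau^iw)$. Here and below, indices are read modulo $m$. Since $J_{m-1}(\tau w)=J_m(\tau w)$, the map

$$w'\mapsto(w_1',h(\tau w'))\in\mathbb R^p\times M_1$$

is a submersion at $w$. By (10), $g$ therefore maps a neighbourhood of $(w_1,x_1)$ in $\mathbb R^p\times M_1$ into $M_0$. The same argument at $\tau^iw$ shows that $g$ maps a neighbourhood of $(w_{i+1},x_{i+1})$ in $\mathbb R^p\times M_{i+1}$ into $M_i$.

Composing these maps, we see that for every $n$ the map $F_n(\cdot,x_n)$ sends a neighbourhood of $(w_1,\dots,w_n)$ into $M_0$. By the identity theorem, $\operatorname{rank}D_1F_n(\cdot,x_n)\le d_m$ on all of $U^n$.

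Apply this with $n+l$ in place of $n$, and keep only the derivatives in the first $n$ letters. We obtain $\operatorname{rank}D_1F_n(a,x)\le d_m$ for all $a\in U^n$ and $x\in F_l(U^l,x_{n+l})$. Letting $l\to\infty$ and using Lemma 2.1 extends this to all $x\in\mathcal H$. Hence $r\le d_m$. ∎

**Corollary 3.9.** *Suppose that $g$ is real analytic and satisfies G1. Then, with $m=N$,*

$$\dim_B\mathcal H=\operatorname{rank}D_1F_N(w,h(w))\qquad\text{for almost every }w\in U^N.$$

*Moreover, the following are equivalent:*

1. *$\dim_B\mathcal H>N-1$;*
2. *$\mathcal H$ contains an open set;*
3. *$\mathcal H_N$ contains an open set;*
4. *G2 holds with $m=N$.*

*Proof.* Since $r\le N$, Theorems 3.6 and 3.8 give $\dim_B\mathcal H=r=r_N$. An analytic matrix on a connected open set has its largest rank almost everywhere. Here this applies on $\operatorname{int}U^N$ and to the analytic extension of $h$ near each boundary point. Thus (1) implies (4). If (4) holds, then $h$ is a submersion at some interior point, which gives (3). Clearly (3) implies (2), and (2) implies (1). ∎

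#### 3.4.1 Application to echo state networks

Consider the echo state network

$$g(u,x)=(1-\alpha)x+\alpha\tanh(Wx+W^{\rm in}u),\qquad0<\alpha\le1,$$

on $X=[-1,1]^N$. It is analytic, so Theorem 3.6 applies to every choice of weights with the ESP. This includes singular $W$ and weights for which no contraction estimate holds.

If $\|W\|<1$, then both G1 and the ESP hold. For $w\in U^N$, put

$$S_i=\operatorname{diag}\operatorname{sech}^2\big(Wh(\tau^iw)+W^{\rm in}w_i\big),\qquad A_i=(1-\alpha)I+\alpha S_iW,\qquad B_i=\alpha S_iW^{\rm in}.$$

Corollary 3.9 gives

$$\dim_B\mathcal H=\dim_H\mathcal H=\operatorname{rank}\big[\,B_1\mid A_1B_2\mid\cdots\mid A_1\cdots A_{N-1}B_N\,\big]$$

for almost every $w\in U^N$. No genericity of the weights is required.

## 4 Examples

The first example shows that Theorem 3.3 does not extend to the box-counting dimension. It has a scalar input and is affine in the state.

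**Theorem 4.1.** *For every real $\kappa>1$ there is a $C^\infty$ network satisfying A1–A3, with $U=[0,1]$, such that $\dim_H\mathcal H=1$ and $\dim_B\mathcal H=\kappa$. It is a uniform contraction in the maximum norm.*

*Proof.* Choose an integer $d>\kappa-1$ and put $\mu=2^{1-(d+1)/\kappa}$, so that $2^{-d}<\mu<1$. Let $X=[0,1]\times[0,1]^d$ with the maximum norm. For $e\in\{0,1\}^d$, define the linear map

$$A_e(y,z)=\mu\big(y,\tfrac12(z+ye)\big).$$

Choose $C^\infty$ functions $\beta_*,\beta_e:\mathbb R\to[0,1]$ with pairwise disjoint supports in $(0,1)$, each attaining the value $1$. Put

$$g(u,x)=\beta_*(u)\,(1,0)+\sum_e\beta_e(u)A_ex.$$

Each $g(u,\cdot)$ is a $\mu$-contraction of $X$, so the ESP holds.

A history that never meets the support of $\beta_*$ produces the state $0$. Otherwise, the most recent input in that support resets the state to a multiple of $(1,0)$. Each later input applies a multiple of some $A_e$, with a factor in $[0,1]$. Writing $C_n=2^{-n}\mathbb Z^d\cap[0,1)^d$, we obtain

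$$\mathcal H=\bigcup_{n\ge0}\Sigma_n,\qquad\Sigma_n=\{y(1,c):\ 0\le y\le\mu^n,\ c\in C_n\}.$$

This is a countable union of segments, so $\dim_H\mathcal H=1$.

Let $\varepsilon_n=(\mu/2)^n$. Consider the points $y(1,c)$ with $c\in C_n$ and $y\in[\mu^n/2,\mu^n]\cap\varepsilon_n\mathbb Z$. They are $\varepsilon_n/2$-separated, and there are at least $2^{(d+1)n-1}$ of them.

In the other direction, for $k\le n$ the set $\Sigma_k$ is covered by at most $2\cdot2^{dk}\mu^k/\varepsilon_n$ balls of radius $\varepsilon_n$. Since $2^d\mu>1$, the sum over $k\le n$ is $O(2^{(d+1)n})$. For $k>n$, the set $\Sigma_k$ lies within $\varepsilon_n$ of $\Sigma_n$.

As $2^{(d+1)n}=\varepsilon_n^{-\kappa}$ and $\varepsilon_{n+1}/\varepsilon_n$ is constant, $\mathcal N(\mathcal H,\varepsilon)$ is comparable to $\varepsilon^{-\kappa}$. ∎

The second example shows that no finite degree of smoothness suffices in Theorem 3.3. It is a variant of Kaufman's construction of a rank-one map from a cube onto a square [12].

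**Theorem 4.2.** *For every integer $k\ge1$ and every real $\kappa>1$ there is a $C^k$ network satisfying A1–A3 and G1 such that $\dim_T\mathcal H=r=1$ and $\dim_H\mathcal H=\kappa$.*

*Proof.* Choose $p$ so large that $\lambda=2^{-p/\kappa}<5^{-k}$, and let $U=X=[0,1]^p$. For $e\in\{0,1\}^p$, put

$$\iota_e(u)=\tfrac15\big(u+(1,\dots,1)+2e\big),\qquad\phi_e(x)=\lambda x+(1-\lambda)e.$$

The cubes $\iota_e(U)$ are disjoint and lie in $\operatorname{int}U$. Choose $C^\infty$ functions $\beta_e:\mathbb R^p\to[0,1]$ with disjoint supports in $\operatorname{int}U$ and with $\beta_e=1$ on $\iota_e(U)$. Define

$$f_0=(1-\lambda)\sum_e\beta_e\,e,\qquad f_{n+1}=\lambda\sum_ef_n\circ\iota_e^{-1},\qquad f=\sum_{n\ge0}f_n.$$

The summands of $f_{n+1}$ have disjoint supports, so $\|f_n\|_{C^k}\le(5^k\lambda)^n\|f_0\|_{C^k}$. Hence $f$ is $C^k$. Each coordinate of $f_n$ lies in $[0,\lambda^n(1-\lambda)]$, so $f$ takes values in $X$.

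On $U$ we have $f\circ\iota_e=\phi_e\circ f$. Outside the cubes $\iota_e(U)$, the map $f$ equals $f_0$, whose image is a finite union of segments. Let $C$ be the self-similar Cantor set of the maps $\phi_e$. The compact set $f(U)$ is mapped into itself by every $\phi_e$, so it contains $C$. Iterating the identity above shows that it lies in the union of $C$ and countably many segments.

Since $\lambda<1/2$, we have $\dim_HC=p\log2/\log(1/\lambda)=\kappa$ [7]. Set $g(u,x)=f(u)$. Then $\mathcal H=f(U)$ has Hausdorff dimension $\kappa$.

By the countable sum theorem [9], $\dim_T\mathcal H\le1$. Since $f$ is not constant, $r\ge1$. Lemma 3.1 now gives $\dim_T\mathcal H=r=1$. ∎

**Remark.** Connectedness and the ESP are also needed in Theorem 3.3. Let $U=[0,1]\cup[2,3]$ and $g(u,x)=(x+2\beta(u))/3$, where $\beta$ is smooth and equals $0$ on the first interval and $1$ on the second. Then $\mathcal H$ is the middle-third Cantor set. Without the ESP, $g$ can ignore its input and act as a solenoid map with a fractal attractor.

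## 5 Discussions and conclusions

For a smooth network with the ESP and inputs ranging over a connected region, the Hausdorff dimension of the pullback attractor counts the directions in which past inputs can move the state. The distant past adds nothing to this count, however slowly it is forgotten. For analytic networks the same is true of the box-counting dimension. A fractional box-counting estimate for such a network under unconstrained inputs therefore reflects finite resolution or sampling. Constrained inputs, such as trajectories of a chaotic system, select a subset of $\mathcal H$ that may still be fractal.

Three questions remain open here. First, in Theorem 4.2 the number of input channels grows with $k$. We do not know whether some finite smoothness depending only on $p$ forces $\dim_H\mathcal H=r$. Our proof does not give this, since it applies Sard's theorem on manifolds of unbounded dimension. Second, Theorem 3.8 uses G1 to make periodic solutions depend analytically on the input, and we have not proved the period bound under the ESP alone. Third, the constants in Theorem 3.6 are not explicit. Estimating them in terms of the weights would show at what resolution the integer $r$ becomes visible.
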